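# Balanced Multiple Tests and the Asymptotic Minimax Power of Directional Inference under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balanced multiple tests improve on the Bonferroni correction by using the joint distribution of the test statistics, but they use it only to lower critical values. We ask how much more power an arbitrary procedure could extract from the dependence. We consider Gaussian shift models, procedures that control the family-wise error rate of directional claims at level $\alpha$, and the worst-case type II error of a single claim. We determine the minimax type II error up to a remainder that vanishes as the smallest critical value grows, uniformly in the number of hypotheses and in their correlation structure. In this limit, the worst-case type II error of every procedure is at least $1-\alpha$ times that of the balanced test, and the factor $1-\alpha$ is sharp. Under an explicit condition, the balanced test is itself asymptotically minimax. The lower bound carries over to locally asymptotically normal models.

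## 1 Introduction

When many hypotheses are tested on the same data, controlling the family-wise error rate (FWER) costs power. Part of this cost can be recovered if the test statistics are dependent. Balanced multiple tests do so by testing every hypothesis at a common local level, chosen as large as the joint null distribution permits [2, 22]. Munko [16] gives general conditions under which such tests are asymptotically valid when this distribution is approximated, for example by resampling.

Validity does not tell us whether the dependence has been used well. A balanced test decides each hypothesis from its own statistic alone. A competitor may proceed stepwise, estimate and subtract common factors, or decorrelate the data, and for detecting sparse signals decorrelation can bring large gains [9]. It is therefore natural to ask for the largest power that *any* procedure with FWER control can guarantee.

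The known optimality results restrict either the procedures or the problem. Spjøtvoll [20] bounds the expected number of false rejections, a constraint in which the dependence plays no role. Lehmann, Romano and Shaffer [12] prove maximin properties among monotone procedures and point out that these properties fail without monotonicity. The minimax regret analysis in [13] also imposes monotonicity. Meinshausen, Maathuis and Bühlmann [15] compare the Westfall–Young procedure with an oracle single-step test under block dependence. Minimax rates and sharp boundaries among all procedures are available for independent noise [1, 8], and optimal procedures for a given problem can be sought by numerical optimization [17].

In this paper, we restrict neither the form of the procedure nor the correlations. We work in a Gaussian shift model and require FWER control for directional claims. For one-sided hypotheses, this is the usual strong FWER control. Theorem 1 shows that the minimax probability of missing an effect that exceeds its critical value by $\Delta$ standard errors is
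$$(1-\alpha)\inf_{t\ge0}\frac{\Phi(t-\Delta)}{F(t)}+o(1).$$
Here, $\Phi$ is the standard normal distribution function, and $F(t)$ is the null probability that no statistic exceeds its critical value by more than $t$. The remainder vanishes as the smallest critical value tends to infinity, uniformly over all dependence structures.

The balanced test has worst-case type II error $\Phi(-\Delta)$. Thus, if it guarantees a power of $80\%$ at level $5\%$, no procedure can guarantee more than $81\%$ in this limit. For Dunnett's and Scheffé's problems, no procedure can guarantee more than $80\%$.

Section 2 introduces the model, and Section 3 the critical values and the power criterion. Section 4 contains the main results. Section 5 transfers them to resampling-based tests, and Section 6 discusses their scope. The proofs are given in the appendix.

## 2 General multiple testing setup

We work in the Gaussian experiment that arises as the limit of regular statistical models; see Section 5.

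**Assumption 1 (Gaussian shift model).** *We observe $X=\theta+Z$, where $\theta\in\mathbb R^d$ is unknown and $Z\sim\mathcal N_d(0,I)$. For nonempty compact sets $D_1,\dots,D_L$ of unit vectors, the local hypotheses and test statistics are*
$$\mathcal H_{0,\ell}:\ \langle v,\theta\rangle\le0\ \text{ for all }v\in D_\ell,\qquad W_\ell(X):=\max_{v\in D_\ell}\langle v,X\rangle .$$

The dependence is encoded in the directions. Since every correlation matrix is the Gram matrix of a set of unit vectors, all correlation structures are covered, including singular ones.

**Example 1.** The choice $D_\ell=\{v_\ell\}$ gives a one-sided test, and $D_\ell=\{v_\ell,-v_\ell\}$ gives a two-sided test. Orthonormal vectors $v_\ell$ yield independent tests. With the standard basis vectors $e_i$, the choice $v_\ell=(e_{\ell+1}-e_1)/\sqrt2$ yields Dunnett's many-to-one comparisons for equal sample sizes and variances.

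If $D_\ell$ is the unit sphere of a subspace, then $W_\ell^2$ is a Wald-type statistic, as in [18]. For $L=1$ and the full sphere, we obtain Scheffé's problem. All these types may occur in the same family.

A *claim* is a pair $j=(\ell,v)$ with $v\in D_\ell$. It asserts that $\langle v,\theta\rangle>0$, so it rejects $\mathcal H_{0,\ell}$ and names a direction of the violation. We write $v_j:=v$ and use throughout the abbreviation
$$x_j:=\langle v_j,x\rangle\qquad\text{for }x\in\mathbb R^d .$$

**Definition 1 (Multiple test).** *A multiple test $\varphi$ is a family of measurable decisions $\varphi_j=\varphi_j(X,U)\in\{0,1\}$, one for each claim, where $U$ is an independent uniform random variable. It has level $\alpha\in(0,1)$ if*
$$P^*_\theta\big(\exists j:\ \varphi_j=1\text{ and }\theta_j\le0\big)\le\alpha\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$

Here, $P^*_\theta$ denotes outer probability. For two-sided hypotheses, (1) also counts a rejection with the wrong sign as an error. A test that is read off from simultaneous confidence bounds for the $\theta_j$ satisfies (1) automatically. We impose no monotonicity, symmetry or equivariance on $\varphi$.

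## 3 Critical values and the power criterion

**Balanced critical values.** Let $q_1,\dots,q_L$ exhaust the level, that is,
$$F(0)=1-\alpha,\qquad\text{where}\quad F(t):=P\big(W_\ell(Z)\le q_\ell+t\text{ for all }\ell\big). \tag{2}$$
We put $q_j:=q_\ell$ for $j=(\ell,v)$ and
$$Q:=\min_{\ell}q_\ell .$$
The *single-step test* $\varphi_j=\mathbb 1\{X_j>q_j\}$ has level $\alpha$, because a false claim $j$ requires $Z_j>q_j$.

The test is *balanced* if $\beta:=P(W_\ell(Z)>q_\ell)$ does not depend on $\ell$. Each level set $\{W_\ell=t\}$ lies in the boundary of the convex set $\{W_\ell\le t\}$. Hence, $F$ and the marginal distribution functions are continuous, and balanced critical values exist. They satisfy $Q\ge\Phi^{-1}(1-\beta)$. In particular, $Q$ is large whenever the effective number of tests $\alpha/\beta$ is large.

**Worst-case type II error.** We judge a test by the power that it guarantees for each effect of a given size, whatever the other effects are.

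**Definition 2 (Minimax type II error).** *For $\Delta\in\mathbb R$, let*
$$R(\varphi,\Delta):=\sup_j\ \sup_{\theta:\ \theta_j\ge q_j+\Delta}P_\theta(\varphi_j=0),\qquad R^*(\Delta):=\inf_\varphi R(\varphi,\Delta),$$
*where the infimum is taken over all multiple tests of level $\alpha$.*

The single-step test has $R(\varphi,\Delta)=\Phi(-\Delta)$. Measuring effects from the critical values is only a parametrization: for any prescribed effect sizes $\delta_1,\dots,\delta_L$, there is a $\Delta$ such that $q_\ell:=\delta_\ell-\Delta$ satisfy (2).

**A randomized competitor.** Fix $t\ge0$. With probability $(1-\alpha)/F(t)$, apply the single-step test with the critical values $q_\ell+t$. Otherwise, make all claims. This test has level $\alpha$ and worst-case type II error $(1-\alpha)\Phi(t-\Delta)/F(t)$. Consequently,
$$R^*(\Delta)\le R_0(\Delta):=(1-\alpha)\inf_{t\ge0}\frac{\Phi(t-\Delta)}{F(t)} . \tag{3}$$
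We use this test only as a benchmark and do not recommend it for practice.

## 4 Main results

The main theorem states that, for large $Q$, no procedure improves on the coin toss in (3).

**Theorem 1.** *For every $\alpha\in(0,1)$, there is a function $\varepsilon_\alpha$ with $\varepsilon_\alpha(Q)\to0$ as $Q\to\infty$ such that the following holds. For all $d$, $L$ and $D_1,\dots,D_L$ as in Assumption 1, all critical values satisfying (2), and all $\Delta\in\mathbb R$,*
$$R_0(\Delta)-\varepsilon_\alpha(Q)\ \le\ R^*(\Delta)\ \le\ R_0(\Delta).$$
*The lower bound also applies to tests that satisfy (1) only for Lebesgue-almost all $\theta$.*

Hence, the dependence enters the asymptotic minimax error only through the univariate function $F$. This function comes from the same joint distribution that calibrates the balanced test.

**Corollary 1.** *In the situation of Theorem 1, let $\varphi^0$ be the single-step test, for example the balanced test, so that $R(\varphi^0,\Delta)=\Phi(-\Delta)$.*

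*(a) Every multiple test $\varphi$ of level $\alpha$ satisfies*
$$R(\varphi,\Delta)\ge(1-\alpha)\,R(\varphi^0,\Delta)-\varepsilon_\alpha(Q).$$

*(b) If the right derivative of $F$ satisfies*
$$\frac{F'(0+)}{1-\alpha}<\frac{\Phi'(\Delta)}{\Phi(-\Delta)}, \tag{4}$$
*then every multiple test $\varphi$ of level $\alpha$ satisfies $R(\varphi,\Delta)\ge R(\varphi^0,\Delta)-\varepsilon_\alpha(Q)$.*

Both parts are relevant in classical problems.

**Example 1 (continued).** We use balanced critical values. The maximum of $L$ independent standard normal variables, minus its median, tends to zero in probability as $L\to\infty$. For independent one-sided tests, it follows that $F(t)\to1$ for all $t>0$. Therefore,
$$R^*(\Delta)\to(1-\alpha)\Phi(-\Delta),$$
and the factor in Corollary 1(a) cannot be improved.

Now consider the one-sided many-to-one comparisons as $L\to\infty$, or Scheffé's problem as $d\to\infty$. The suitably centered maximal statistic converges in distribution to $N/\sqrt2$, where $N$ is standard normal. For the two-sided many-to-one comparisons, the limit is $|N|/\sqrt2$. In each case, $F$ converges uniformly to a shifted limit distribution function $G$ with $G(0)=1-\alpha$.

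For $\alpha=0.05$, the ratio $G'(0)/G(0)$ is approximately $0.154$ for the first limit and $0.174$ for the second. The right-hand side of (4) exceeds $0.19$ whenever $\Phi(\Delta)\ge0.1$. Lemma 3 in the appendix then gives $R_0(\Delta)\to\Phi(-\Delta)$. Thus, at level $5\%$, Dunnett's and Scheffé's tests are asymptotically minimax for every guaranteed power of at least $10\%$.

**Remark 1 (Comparison to earlier results).** For independent coordinates, limits of the form $(1-\alpha)\Phi(-\Delta)$ are known from the degenerate case of minimax signal detection [10]. Detection bounds cannot yield Theorem 1 in general. In Scheffé's problem, signals of length of order $d^{1/4}$ are detectable, whereas $Q$ is of order $d^{1/2}$.

The arguments in [12] send the other parameters to $-\infty$ and then use the monotonicity of the procedure. Without monotonicity, a procedure can recognize such configurations and treat them separately. Our least favorable parameters are instead dense and Gaussian.

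**Remark 2 (Stepwise extensions).** Every stepwise refinement that satisfies (1) is among the competitors in Theorem 1. Such a refinement may gain much power at particular parameters. Corollary 1 limits what it can gain in the worst case.

**Remark 3 (Directional control is needed).** The lower bound fails if only rejections of exactly true point hypotheses count as errors. Choose unit vectors $v_1,\dots,v_L$ such that any $d$ of them are linearly independent and $\max_\ell|\langle v_\ell,x\rangle|\ge\|x\|/2$ for all $x$. A generic perturbation of a fine net of the sphere has these properties. For the balanced two-sided tests, $Q$ is of order $\sqrt d$.

In the spirit of [19], reject $\langle v_\ell,\theta\rangle=0$ if
$$\|X\|^2>\chi^2_{d,1-\alpha}\quad\text{and}\quad|\langle v_\ell,X\rangle|>\Phi^{-1}\big(1-\alpha/(2d)\big).$$
This controls the ordinary FWER, since at most $d-1$ hypotheses are true when $\theta\ne0$. As $d\to\infty$, its power tends to one uniformly over $|\langle v_\ell,\theta\rangle|\ge d^{1/3}$. By Corollary 1(a), a test satisfying (1) cannot guarantee more power than $\alpha+o(1)$ at this effect size.

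The proof of Theorem 1 has three steps.

1. For a typical noise vector, many claims nearly attain $\max_j(Z_j-q_j)$.
2. Under a wide Gaussian prior, any test acts on such a set of claims like a single random threshold, and its type II error constrains the law of this threshold.
3. The localization method of convex geometry [11, 14] reduces the comparison with the FWER to a problem on one line. There, an inequality of Neyman–Pearson type applies.

## 5 Resampling-based tests in regular models

We now turn to the large-sample setting of [16]. There are finitely many claims "$\psi_j(P)>0$" about estimands $\psi_j$. They are grouped into $L$ hypotheses and assessed by measurable statistics $T_{j,n}$. The critical values $q_{j,n}$ are constant within groups and may be obtained by resampling.

**Assumption 2 (Regular model).** *There are probability measures $P_{n,\theta}$, $\theta\in\mathbb R^d$, and random vectors $X_n$ such that, under $P_{n,0}$,*
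$$\log\frac{dP_{n,\theta}}{dP_{n,0}}=\langle\theta,X_n\rangle-\frac{\|\theta\|^2}2+o_P(1),\qquad X_n\xrightarrow{d}\mathcal N_d(0,I).$$
*Moreover, there are unit vectors $v_j$ and constants $\sigma_j>0$ such that $\sqrt n\,\psi_j(P_{n,\theta})\to\sigma_j\theta_j$ for all $\theta$ and, under $P_{n,0}$,*
$$T_{j,n}=\langle v_j,X_n\rangle+o_P(1),\qquad q_{j,n}=q_j+o_P(1),$$
*where the limits $q_j$ satisfy (2).*

The expansions describe studentized efficient estimators. For example, they hold for Welch statistics of independent samples with equal means, finite positive variances and positive limiting sample proportions, along the usual submodels of the nonparametric model [21, Section 25.3]. The convergence of balanced critical values from consistent resampling schemes is established in [16, Remark 5], under the conditions stated there.

A sequence of multiple tests has *local level* $\alpha$ if
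$$\limsup_{n\to\infty}P_{n,\theta}\big(\exists j:\ \varphi_{j,n}=1,\ \psi_j(P_{n,\theta})\le0\big)\le\alpha\qquad\text{for all }\theta .$$
Its *local type II error* is
$$\sup_j\ \sup_{\theta:\,\theta_j\ge q_j+\Delta}\ \limsup_{n\to\infty}P_{n,\theta}(\varphi_{j,n}=0).$$

**Corollary 2.** *Under Assumption 2, the tests $\mathbb 1\{T_{j,n}>q_{j,n}\}$ have local level $\alpha$ and local type II error $\Phi(-\Delta)$. Every sequence of multiple tests with local level $\alpha$ has local type II error at least*
$$R_0(\Delta)-\varepsilon_\alpha(Q)\ \ge\ (1-\alpha)\Phi(-\Delta)-\varepsilon_\alpha(Q).$$

The competitors may know the dependence structure, whereas the resampling-based test estimates it.

## 6 Discussion

We have determined the asymptotic minimax type II error of directional multiple testing under arbitrary Gaussian dependence. For large critical values, the balanced test extracts almost all of the guaranteed power that the joint distribution offers. The remaining fraction of its type II error is at most $\alpha$, and a coin toss suffices to collect it.

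The result has three limitations. First, we give no rate for $\varepsilon_\alpha(Q)$, so the theorem makes no quantitative statement about a small number of tests. Second, the criterion is the worst case over all parameters, and better guarantees may be possible under restrictions such as sparsity. Third, by Remark 3, point hypotheses without directional control have a different minimax error. Determining it under arbitrary dependence is left open.

## References

[1] K. Abraham, I. Castillo and E. Roquain. Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52, 2024.

[2] R. Beran. Balanced simultaneous confidence sets. *J. Amer. Statist. Assoc.* 83, 1988.

[3] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[4] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

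[5] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[6] J. Ding, R. Eldan and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.* 43, 2015.

[7] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

[8] M. Fromont, M. Lerasle and P. Reynaud-Bouret. Family-wise separation rates for multiple testing. *Ann. Statist.* 44, 2016.

[9] P. Hall and J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 2010.

[10] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] B. Klartag. Needle decompositions in Riemannian geometry. *Mem. Amer. Math. Soc.* 249, 2017.

[12] E. L. Lehmann, J. P. Romano and J. P. Shaffer. On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.* 33, 2005.

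[13] L. Li and Y. Dong. Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155, 2026.

[14] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

[15] N. Meinshausen, M. H. Maathuis and P. Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* 39, 2011.

[16] M. Munko. General methodology for asymptotically balanced multiple tests. arXiv preprint, November 2026.

[17] S. Rosset, R. Heller, A. Painsky and E. Aharoni. Optimal and maximin procedures for multiple testing problems. *J. R. Stat. Soc. Ser. B* 84, 2022.

[18] P. Sattler, M. Pauly and M. Munko. Quadratic form based multiple contrast tests for comparison of group means. arXiv:2411.10121.

[19] J. P. Shaffer. Modified sequentially rejective multiple test procedures. *J. Amer. Statist. Assoc.* 81, 1986.

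[20] E. Spjøtvoll. On the optimality of some multiple comparison procedures. *Ann. Math. Statist.* 43, 1972.

[21] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[22] P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.

## Appendix A: Details on the Gaussian tools

We write $\gamma$ for the standard Gaussian measure in any dimension. We call a law on $\mathbb R$ *strongly log-concave* if it has a density $e^{-V}$ on an open interval, and zero elsewhere, with $V(x)-x^2/2$ convex. This property is preserved by conditioning on a subinterval and by nonconstant affine maps with slope at most one in absolute value. A *needle* in $\mathbb R^k$ is the law of $a+\xi e$, where $a\in\mathbb R^k$, $e$ is a unit vector and $\xi$ is strongly log-concave.

We use the following known facts.

**(G1) Concentration, isoperimetry and concavity** [3, 7]. If $f$ is $\lambda$-Lipschitz, then
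$$\mathrm E\,e^{u(f(Z)-\mathrm Ef(Z))}\le e^{\lambda^2u^2/2}\quad\text{for all }u\in\mathbb R,$$
and $\operatorname{Var}f(Z)\le\lambda^2$. Let $H$ be the distribution function of $f(Z)$. If $\lambda\le1$, then $\Phi^{-1}(H(t+u))\ge\Phi^{-1}(H(t))+u$ for $u\ge0$. If $f$ is convex, then $\Phi^{-1}\circ H$ is concave.

**(G2) Noise contraction** [3]. Let $Y,Y'$ be independent standard normal vectors and $B=\kappa Y+\sqrt{1-\kappa^2}\,Y'$ with $|\kappa|\le1$. For bounded measurable $f$,
$$\operatorname{Var}\big(\mathrm E[f(B)\mid Y]\big)\le\kappa^2\operatorname{Var}f(B).$$

**(G3) Contraction of quantiles** [4]. A strongly log-concave law is the image of $\mathcal N(0,1)$ under a strictly increasing $1$-Lipschitz map.

**(G4) Localization** [11, Theorem 1.2]. Let $k\ge2$ and let $\chi:\mathbb R^k\to\mathbb R$ be bounded and measurable with $\int\chi\,d\gamma=0$. Then $\gamma$ is a mixture of probability measures $\mu$ with $\int\chi\,d\mu=0$, each of which is a needle or a point mass.

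## Appendix B: Proofs

### Proof of Theorem 1

The upper bound is (3). For the lower bound, consider a sequence of testing problems with $Q\to\infty$, together with tests $\varphi$ that satisfy (1) for almost all $\theta$. We suppress the index of the sequence. We must show that
$$\limsup\ \sup_\Delta\big(R_0(\Delta)-R(\varphi,\Delta)\big)\le0 .$$

**Reductions.** The function $R(\varphi,\cdot)$ is nonincreasing. The function $R_0$ is $1$-Lipschitz and satisfies
$$(1-\alpha)\Phi(-\Delta)\le R_0(\Delta)\le\min\{1-\alpha,\Phi(-\Delta)\}. \tag{5}$$
By a finite grid argument, it therefore suffices to treat a fixed $\Delta$. We may pass to subsequences and assume that $R(\varphi,\Delta)\to b$ and that $R_0(\Delta)$ converges. Our aim is to prove $\lim R_0(\Delta)\le b$.

By (2) and (G1), the variables $\max_\ell(W_\ell(Z)-q_\ell)$ are tight. We may assume that they converge in distribution to some $M_\infty$. Choose finite sets $\mathcal J$ of claims such that
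$$M(z):=\max_{j\in\mathcal J}(z_j-q_j)$$
satisfies $M(Z)-\max_\ell(W_\ell(Z)-q_\ell)\to0$ in probability. Then $M(Z)\to M_\infty$ in distribution, and $\mathrm EM(Z)$ is bounded by (G1). From now on, only claims in $\mathcal J$ are used. Ties between maximizers are broken by a fixed order.

We put
$$m(t):=\Phi(t-\Delta),\qquad\eta:=8Q^{-1/2},\qquad\tau:=Q^{-1/8}.$$
For nonempty $\mathcal S\subset\mathcal J$, let $w(\mathcal S):=\mathrm E\max_{j\in\mathcal S}Z_j$ be its Gaussian width. The set of near-maximizers at $z$ is
$$\mathcal K(z):=\{j\in\mathcal J:\ z_j-q_j\ge M(z)-\eta\}.$$
Finally, define the exceptional set
$$\mathcal B:=\big\{z:\ |M(z)|>\log Q\ \text{ or }\ w(\mathcal K(z))\le Q^{1/4}/4\big\}.$$

We need four lemmas. The first one shows that there are typically many near-maximizers. Its perturbation argument is related to those used for multiple peaks of Gaussian fields [5, 6].

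**Lemma 1.** *We have $Q\,\gamma(\mathcal B)\to0$.*

*Proof.* By (G1), $Q\,P(|M(Z)|>\log Q)\to0$. For $k\ge0$, let $Q_k:=2^kQ$ and $\mathcal J_k:=\{j\in\mathcal J:Q_k\le q_j<2Q_k\}$. Let $E_k$ be the event that $|M(Z)|\le\log Q$, that $M(Z)$ is attained in $\mathcal J_k$, and that $w(\mathcal K(Z))\le Q^{1/4}/4$.

Fix $k$ with $\mathcal J_k\neq\emptyset$ and put $\epsilon:=Q_k^{-3/4}$ and $\rho:=\sqrt{1-\epsilon^2}\ge1-\epsilon^2$. Let $B$ be an independent copy of $Z$. Then
$$Z':=\rho Z+\epsilon B\qquad\text{and}\qquad B':=-\epsilon Z+\rho B$$
are independent standard normal vectors. Let $j$ and $j'$ maximize $Z_i-q_i$ and $Z'_i-q_i$, respectively, over $i\in\mathcal J_k$. Both $B_j$ and $B'_{j'}$ are standard normal. Hence,
$$\max\{|B_j|,|B'_{j'}|\}\le Q_k^{1/4}/4 \tag{6}$$
fails with probability at most $4\exp(-\sqrt{Q_k}/32)$.

Suppose that $E_k$ and (6) hold and that $Q$ is large. Since $0\le Z_j\le3Q_k$, we have $Z'_j\ge Z_j-4Q_k^{-1/2}$. By the choice of $j'$,
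$$Z'_{j'}\ge\zeta:=q_{j'}+M(Z)-4Q_k^{-1/2},\qquad\text{where }\ 3Q_k/4\le\zeta\le3Q_k .$$
It follows that
$$Z_{j'}=\rho Z'_{j'}-\epsilon B'_{j'}\ge\zeta-4Q_k^{-1/2}\ge q_{j'}+M(Z)-\eta$$
and
$$B_{j'}=\epsilon Z'_{j'}+\rho B'_{j'}\ge Q_k^{1/4}/2 .$$
Thus, $\max_{i\in\mathcal K(Z)}B_i\ge Q^{1/4}/2$.

On $E_k$, the conditional probability of this last event given $Z$ is at most $16/\sqrt Q\le1/2$, by (G1) and Chebyshev's inequality. Consequently,
$$P(E_k)\le\tfrac12P(E_k)+4\exp(-\sqrt{Q_k}/32).$$
Rearranging and summing over $k$ completes the proof. ∎

The second lemma extracts a random threshold from an arbitrary test. It is the only place where the type II error is used.

**Lemma 2.** *Fix $s\ge2$. Along the sequence, let $\bar z\notin\mathcal B$ and $\mathcal S\subset\mathcal K(\bar z)$ be deterministic with $w(\mathcal S)\ge Q^{1/4}/5$. For $X\sim\mathcal N_d(\bar z,(s^2+\tau^2)I)$, define*
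$$T:=\min\{X_j-q_j:\ j\in\mathcal S,\ \varphi_j(X,U)=1\},\qquad\min\emptyset:=\infty .$$
*Then $\limsup\mathrm E\,m(T)\le b+1/s$.*

*Proof.* We may assume that $\mathrm E\,m(T)$ converges. Write $X=\bar z+\tau Y+S$ with independent $Y\sim\mathcal N_d(0,I)$ and $S\sim\mathcal N_d(0,s^2I)$. Let $f_\sigma$ denote the density of $\mathcal N(0,\sigma^2)$.

*Step 1: a change of measure.* For fixed $x\in\mathbb R^d$ and $j\in\mathcal J$, we have
$$\mathrm E\left[\big(1-\varphi_j(x+S,U)\big)\,\frac{f_1(x_j+S_j-q_j-\Delta)}{f_s(S_j)}\right]\le R(\varphi,\Delta). \tag{7}$$
Indeed, under the reweighted measure, $x+S$ is normal with mean $x+(q_j+\Delta-x_j)v_j$ and covariance matrix $I+(s^2-1)(I-v_jv_j^\top)$. This law is a mixture of the laws $\mathcal N_d(\theta,I)$ with $\theta_j=q_j+\Delta$.

*Step 2: claims with a prescribed offset.* Let $Y'$ be a further independent standard normal vector, and let $J$ maximize $Y'_j$ over $\mathcal S$. For fixed $a\in\mathbb R$, put
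$$\kappa:=\frac{a-M(\bar z)}{\tau\,w(\mathcal S)}\to0,\qquad B:=\kappa Y+\sqrt{1-\kappa^2}\,Y',$$
and let $J_a$ maximize $B_j$ over $\mathcal S$.

We have $Y=\kappa B+\sqrt{1-\kappa^2}\,B'$ with a standard normal vector $B'$ that is independent of $B$. Moreover, $B_{J_a}$ has mean $w(\mathcal S)$ and variance at most one. Hence, $\tau Y_{J_a}$ has mean $a-M(\bar z)$ and variance at most $\tau^2$. Since $\mathcal S\subset\mathcal K(\bar z)$, it follows that
$$X_{J_a}-q_{J_a}-S_{J_a}\to a\quad\text{in probability}. \tag{8}$$

*Step 3: a common limit for all offsets.* The variable $S_J$ has law $\mathcal N(0,s^2)$. Along a subsequence, $(T,S_J)$ therefore converges in distribution on $[-\infty,\infty]\times\mathbb R$ to a pair $(T_\infty,N)$ with $N\sim\mathcal N(0,s^2)$.

Let $g_1,g_2$ be measurable functions bounded by one in absolute value. Given $S$, the variable $g_2(S_{J_a})$ is a function of $B$ with mean $\mathrm E[g_2(S_J)\mid S]$. The latter equals $\mathrm E[g_2(S_J)\mid Y,S,U]$. By (G2),
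$$\mathrm E\,\Big|\mathrm E[g_2(S_{J_a})\mid Y,S,U]-\mathrm E[g_2(S_J)\mid Y,S,U]\Big|\le|\kappa| .$$
As $T$ is a function of $(Y,S,U)$, we obtain
$$\big|\mathrm E\,g_1(T)g_2(S_{J_a})-\mathrm E\,g_1(T)g_2(S_J)\big|\le|\kappa|\to0 .$$
Together with (8), this shows that, for every $a$ and along the same subsequence,
$$\big(T,\ S_{J_a},\ X_{J_a}-q_{J_a}\big)\xrightarrow{d}(T_\infty,\ N,\ a+N).$$

*Step 4: averaging over the offset.* Apply (7) conditionally on $(Y,Y')$, with $x=\bar z+\tau Y$ and $j=J_a$. If $X_{J_a}-q_{J_a}<T$, then $\varphi_{J_a}=0$. The portmanteau theorem for nonnegative lower semicontinuous functions thus gives
$$b\ge\mathrm E\left[\mathbb 1\{a+N<T_\infty\}\,\frac{f_1(a+N-\Delta)}{f_s(N)}\right]\qquad\text{for all }a .$$
We integrate over $a$ against the density $f_{\sqrt{s^2-1}}(a-\Delta)$ and substitute $y=a+N-\Delta$. This yields
$$b\ge\mathrm E\int_{-\infty}^{T_\infty-\Delta}k(y\mid N)\,dy,\qquad k(y\mid N):=\frac{f_1(y)\,f_{\sqrt{s^2-1}}(N-y)}{f_s(N)} .$$

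The function $k$ is the conditional density, given $N$, of a standard normal variable that is jointly normal with $N$ with correlation $1/s$. The expected total variation distance between $k(\cdot\mid N)$ and $f_1$ equals the distance between this bivariate law and the product of its marginals. By Pinsker's inequality, it is at most $\frac12\sqrt{-\log(1-s^{-2})}\le1/s$. Therefore, $b\ge\mathrm E\,m(T_\infty)-1/s$. ∎

The third lemma is the one-dimensional inequality.

**Lemma 3.** *Let $G$ be the distribution function of a strongly log-concave law. Suppose that $t_0<t_1$, $G(t_1)<1$ and $G(t_0)/m(t_0)>G(t_1)/m(t_1)$. Then, for every random variable $T$ in $[-\infty,\infty]$,*
$$\mathrm E\,m(T)\le m(t_1)\quad\Longrightarrow\quad\mathrm E\,G(T)\le G(t_1).$$
*In particular, $G(t)/m(t)\le G(t_1)/m(t_1)$ for all $t\ge t_1$.*

*Proof.* The likelihood ratio $\Lambda:=G'/m'$ is log-concave on $\mathbb R$. It is positive at $t_1$, since $0<G(t_1)<1$. The assumption implies
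$$\frac{G(t_0)}{m(t_0)}>\frac{G(t_1)}{m(t_1)}>\frac{G(t_1)-G(t_0)}{m(t_1)-m(t_0)} .$$
The outer terms are weighted averages of $\Lambda$. Hence, there are $x_0<x_1<t_1$ with $\Lambda(x_0)>G(t_1)/m(t_1)>\Lambda(x_1)$. By log-concavity, $\Lambda$ is nonincreasing on $[x_1,\infty)$. In particular,
$$\lambda:=\Lambda(t_1)<G(t_1)/m(t_1).$$

The function $H:=G-\lambda m$ is thus nonincreasing on $[t_1,\infty]$, and $H(t_1)>0=H(-\infty)$. Since $\{\Lambda\ge\lambda\}$ is an interval containing $t_1$, the function $H$ is first nonincreasing and then nondecreasing on $[-\infty,t_1]$. Hence, $H\le H(t_1)$ everywhere, and
$$\mathrm E\,G(T)\le G(t_1)+\lambda\big(\mathrm E\,m(T)-m(t_1)\big)\le G(t_1).$$
For the last statement, let $T=t$ with probability $m(t_1)/m(t)$ and $T=-\infty$ otherwise. ∎

The law of $M_\infty$ need not be smooth, so we regularize it with an additional Gaussian coordinate. Fix $\delta\in(0,1)$ and define
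$$\widetilde M(z,y):=(1-\delta)M(z)+\delta y,\qquad(z,y)\in\mathbb R^d\times\mathbb R .$$
This function is convex, with Lipschitz constant at most $\sqrt{(1-\delta)^2+\delta^2}<1$. Its distribution function under $\gamma$ converges to the distribution function $\widetilde F$ of $(1-\delta)M_\infty+\delta Y_0$, where $Y_0$ is standard normal and independent of $M_\infty$. The function $\widetilde F$ is smooth and positive. We put
$$\tilde u:=(1-\alpha)(1-\delta),\qquad\tilde b:=b+\sup_{t\in\mathbb R}\big|m\big((1-\delta)t+2\sqrt\delta\big)-m(t)\big| .$$
Then $\tilde b>0$, and $\tilde b\to b$ as $\delta\to0$.

The fourth lemma combines the first three by localization.

**Lemma 4.** *Let $t_0<t_1<t_2$ and $p\in(0,1]$ satisfy*
$$\frac{\widetilde F(t_0)}{m(t_0)}>\frac{\widetilde F(t_1)}{m(t_1)}\qquad\text{and}\qquad p\,\tilde b+(1-p)\,m(t_2)<m(t_1).$$
*Then $p\,\tilde u+(1-p)\widetilde F(t_2)\le\widetilde F(t_1)$.*

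*Proof.* Suppose that $p\tilde u+(1-p)\widetilde F(t_2)-\widetilde F(t_1)=2\epsilon>0$. Let $s\ge2$ be a constant, to be chosen in Step 5. All statements below are meant for sufficiently large $Q$.

*Step 1: the prior.* Let $\theta\sim\mathcal N_d(0,(s^2+\tau^2)I)$. The probability of making no false claim when the noise equals $z$ is
$$\pi(z):=P\big(\theta_j>0\text{ for all }j\in\mathcal J\text{ with }\varphi_j(\theta+z,U)=1\big).$$
By (1) and Fubini's theorem, $\int\pi\,d\gamma\ge1-\alpha$. This is the only use of (1), and it requires (1) only almost everywhere.

By Chebyshev's inequality, $\tilde\pi(z,y):=\pi(z)\mathbb 1\{|y|\le\delta^{-1/2}\}$ has integral at least $\tilde u$. Hence,
$$h:=p\,\tilde\pi+(1-p)\,\mathbb 1\{\widetilde M\le t_2\}-\mathbb 1\{\widetilde M\le t_1\}$$
satisfies $\liminf\int h\,d\gamma\ge2\epsilon$.

*Step 2: choice of a needle.* Fix $\vartheta$ with $m(t_0)/m(t_1)<\vartheta<\widetilde F(t_0)/\widetilde F(t_1)$. Define
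$$\chi:=\mathbb 1\{\widetilde M\le t_0\}-\vartheta\,\mathbb 1\{\widetilde M\le t_1\}-c,$$
where the constant $c$ is chosen such that $\int\chi\,d\gamma=0$. Then $c\to c_\infty:=\widetilde F(t_0)-\vartheta\widetilde F(t_1)>0$.

The function $\chi$ is negative outside the convex set $\{\widetilde M\le t_0\}$. It is constant on this set and has integral zero, so it is positive there. Thus, no point masses occur in (G4). By (G4) and Lemma 1, there is a needle $\mu$ in $\mathbb R^{d+1}$ with
$$\int\chi\,d\mu=0\qquad\text{and}\qquad\int h\,d\mu-Q\,\mu(\mathcal B\times\mathbb R)\ge\epsilon . \tag{9}$$

The set $\{\widetilde M\le t_0\}$ meets the needle in an interval of positive mass. Suppose that $\mu$ has mass on both sides of this interval. Then the running integral of $\chi$ along the needle changes sign inside the interval. We cut the needle at its zero and normalize the two pieces. Both satisfy the equation in (9), and at least one satisfies the inequality. We may therefore assume that $\{\widetilde M\le t_0\}$ is an initial segment of the suitably oriented needle. By convexity, so is $\{\widetilde M\le t_1\}$.

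Let $u_i:=\mu(\widetilde M\le t_i)$ for $i=0,1,2$. Since $h\le1-\mathbb 1\{\widetilde M\le t_1\}$, (9) gives
$$u_0=\vartheta u_1+c,\qquad c_\infty/2\le u_1\le1-\epsilon,\qquad\mu(\mathcal B\times\mathbb R)\le1/Q . \tag{10}$$

Parametrize the line by arc length, $x\mapsto(z(x),y(x))$, such that $\{\widetilde M\le t_1\}$ corresponds to $x\le0$ on the needle. Let $\xi$ be the parameter of a random point with law $\mu$. By (G3), $\xi$ is an increasing $1$-Lipschitz image of a standard normal variable, and this map vanishes at $\Phi^{-1}(u_1)$. Hence,
$$\mathrm E|\xi|+1\le C\qquad\text{and}\qquad P(0<\xi\le\eta)\ge\eta/C$$
for a constant $C$ that depends only on $c_\infty$ and $\epsilon$. Since $\eta/C>1/Q$, there is a point $\bar x\in(0,\eta]$ of the needle with $\bar z:=z(\bar x)\notin\mathcal B$.

*Step 3: near-maximizers with a common slope.* The functions $x\mapsto z(x)_j$ are affine with slopes in $[-1,1]$. Split $\mathcal K(\bar z)$ into at most $2/\eta+1$ nonempty groups, within each of which the slopes differ by at most $\eta$. By (G1) and the maximal inequality for sub-Gaussian variables, $w(\mathcal K(\bar z))$ exceeds the largest width of a group by at most $\sqrt{2\log(2/\eta+1)}$. Hence, some group $\mathcal S$ has $w(\mathcal S)\ge Q^{1/4}/5$.

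Fix $i\in\mathcal S$. For all $j\in\mathcal S$ and all $x$,
$$z(x)_j-q_j\ge z(x)_i-q_i-\eta\,(1+|x-\bar x|). \tag{11}$$
The affine function
$$A(x):=(1-\delta)\big(z(x)_i-q_i\big)+\delta\,y(x)$$
is at most $\widetilde M$ on the needle. In particular, $A\le t_0$ on an initial segment, whereas $A(\bar x)>t_1-\eta>t_0$. Its slope therefore lies in $(0,1]$, and $A(0)\ge t_1':=t_1-2\eta$.

Consequently, $A(\xi)$ is strongly log-concave, and its distribution function $G$ satisfies
$$G(t_0)\ge u_0,\qquad G(t_1')\le u_1<1,\qquad G(t_2)\ge u_2 . \tag{12}$$
By (10) and the choice of $\vartheta$,
$$\frac{G(t_0)}{m(t_0)}\ge\frac{\vartheta u_1}{m(t_0)}>\frac{u_1}{m(t_1')}\ge\frac{G(t_1')}{m(t_1')} . \tag{13}$$

*Step 4: false claims along the needle.* Let $T$ be the threshold of Lemma 2 for $\bar z$ and $\mathcal S$, regarded as a function of $(X,U)$. If no false claim is made at noise $z$, then $X_j>z_j$ for every $j\in\mathcal J$ with $\varphi_j=1$. Thus, $T>\min_{j\in\mathcal S}(z_j-q_j)$.

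Under the prior, the laws of $X$ at noise $z(x)$ and at noise $\bar z$ have total variation distance at most $|x-\bar x|/s$. From now on, $T$ has its law at noise $\bar z$, as in Lemma 2. Then (11) gives
$$\pi(z(x))\le P\Big(T>z(x)_i-q_i-\eta(1+|x-\bar x|)\Big)+\frac{|x-\bar x|}s .$$

Put $\widetilde T:=(1-\delta)T+2\sqrt\delta$. If $|y(x)|\le\delta^{-1/2}$ and $\eta(1+|x-\bar x|)\le\sqrt\delta$, the event in the last display implies $\widetilde T>A(x)$. Integrating over the needle and using Markov's inequality, we obtain
$$\int\tilde\pi\,d\mu\le\mathrm E\,G(\widetilde T)+C/s+o(1). \tag{14}$$
Furthermore, Lemma 2 gives $\limsup\mathrm E\,m(\widetilde T)\le\tilde b+1/s$.

*Step 5: the contradiction.* Neither $\epsilon$ nor $C$ depends on $s$. We can thus choose $s$ so large that
$$C/s<\epsilon\qquad\text{and}\qquad p\,(\tilde b+1/s)+(1-p)\,m(t_2)<m(t_1).$$
Then $p\,\mathrm E\,m(\widetilde T)+(1-p)m(t_2)\le m(t_1')$. By (13), Lemma 3 applies at the point $t_1'$ to the variable that equals $\widetilde T$ with probability $p$ and $t_2$ otherwise. Together with (12), it yields
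$$p\,\mathrm E\,G(\widetilde T)+(1-p)\,u_2\le u_1 .$$
By (14), $\int h\,d\mu\le C/s+o(1)<\epsilon$. This contradicts (9). ∎

**Conclusion of the proof.** If $b=1$, there is nothing to prove. Otherwise, let $\delta$ be so small that $\tilde b<1$, and define $t_b$ by $m(t_b)=\tilde b$.

The function $r:=\widetilde F/m$ is smooth and tends to one as $t\to\infty$. The Lipschitz constant of $\widetilde M$ is bounded away from one, so (G1) shows that $1-\widetilde F(t)=o(1-m(t))$. Hence, $r(t)>1$ for large $t$, and $r'$ is negative at arbitrarily large points. Therefore,
$$t^*:=\inf\{t>t_b:\ r'(t)<0\}$$
is finite.

Let $t_2>t_1>t_b$ with $r'(t_1)<0$. The conditions of Lemma 4 hold for some $t_0<t_1$ and all $p\in(p_0,1]$, where
$$p_0:=\frac{m(t_2)-m(t_1)}{m(t_2)-\tilde b}\in(0,1).$$
Letting $p\downarrow p_0$ gives $\tilde u\le\widetilde F(t_2)-\big(\widetilde F(t_2)-\widetilde F(t_1)\big)/p_0$. We next let $t_2\downarrow t_1$, and then $t_1\downarrow t^*$ through points with $r'(t_1)<0$. This yields
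$$\tilde u\le\widetilde F(t^*)-\frac{\widetilde F'(t^*)}{m'(t^*)}\big(m(t^*)-\tilde b\big).$$

Either $t^*=t_b$, or $r'(t^*)=0$ and thus $\widetilde F'(t^*)/m'(t^*)=r(t^*)$. In both cases, the right-hand side equals $\tilde b\,r(t^*)$. As $m(t^*)\ge\tilde b$, we conclude that
$$\tilde b\ge\tilde u\,\frac{m(t^*)}{\widetilde F(t^*)}\qquad\text{and}\qquad\widetilde F(t^*)\ge\tilde u . \tag{15}$$

It remains to remove the smoothing. We write $o_\delta(1)$ for terms that vanish as $\delta\to0$. Put $t':=(t^*+\sqrt\delta)/(1-\delta)$. Since $P(\delta Y_0<-\sqrt\delta)\le\delta$, we have
$$\liminf F(t')\ge\widetilde F(t^*)-\delta\ge1-\alpha-2\delta .$$
By (2) and (G1), $F(t)\le\Phi(\Phi^{-1}(1-\alpha)+t)$ for $t\le0$. Hence, $t'\ge-o_\delta(1)$, and $t'':=\max\{t',0\}$ satisfies $m(t'')\le m(t^*)+o_\delta(1)$. Inserting $t''$ into (3) and using (15), we obtain
$$\lim R_0(\Delta)\le(1-\alpha)\frac{m(t^*)+o_\delta(1)}{\widetilde F(t^*)-\delta}\le\tilde b+o_\delta(1)=b+o_\delta(1).$$
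Letting $\delta\to0$ completes the proof. ∎

### Proof of Corollary 1

Part (a) follows from Theorem 1 and (5).

For (b), let $k$ be the right derivative of $\Phi^{-1}\circ F$ at zero. By (G1) and the continuity of $F$, we have $1\le k<\infty$ and
$$F(t)\le G(t):=\Phi\big(\Phi^{-1}(1-\alpha)+kt\big)\qquad\text{for }t\ge0 .$$
The function $G$ is a normal distribution function with variance $k^{-2}\le1$, so its law is strongly log-concave. It satisfies $G(0)=1-\alpha$ and $G'(0)=F'(0+)$.

Condition (4) says that $G/m$ has a negative derivative at zero. Lemma 3 with $t_1=0$ gives $F(t)/m(t)\le(1-\alpha)/m(0)$ for all $t\ge0$. Hence, $R_0(\Delta)=\Phi(-\Delta)$, and Theorem 1 applies. ∎

### Proof of Corollary 2

By Le Cam's third lemma [21, Theorem 6.6], the vector $(T_{j,n}-q_{j,n})_j$ converges in distribution to $(\theta_j+Z_j-q_j)_j$ under $P_{n,\theta}$. Claims with $\theta_j>0$ are true for large $n$. This proves the first statement.

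Now let $\varphi_n=(\varphi_{j,n})_j$ have local level $\alpha$. Under $P_{n,0}$, the pairs $(\varphi_n,X_n)$ are tight, so they converge along a subsequence to some $(\varphi,X)$. By the third lemma, they also converge along this subsequence under each $P_{n,\theta}$. The limit law has density $\exp(\langle\theta,X\rangle-\|\theta\|^2/2)$ with respect to the limit law for $\theta=0$.

Hence, $X\sim\mathcal N_d(\theta,I)$ in the limit, and the conditional law of $\varphi$ given $X$ does not depend on $\theta$. It defines a multiple test in the sense of Definition 1, and $R(\varphi,\Delta)$ is at most the local type II error of $(\varphi_n)$.

If $\theta_j\ne0$ for all $j$, then for large $n$ the false claims under $P_{n,\theta}$ are exactly those with $\theta_j<0$. Thus, $\varphi$ satisfies (1) for almost all $\theta$. Theorem 1 and (5) give the result. ∎
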